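# WILKS' THEOREM FOR EMPIRICAL ENVELOPE LR TESTS WITH MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Summary**

The empirical envelope method imposes a two-sample shift model through $k$ constraints, and $k$ is meant to grow with the sample size $N$. Its Wilks theorem was proved for a fixed set of smooth constraints. We treat general constraint spaces, smooth or not, with right censored data and $k\le N^{1/2-\epsilon}$. The constraints are supported on a compact window on which the hazard rate is positive and Lipschitz. They are assumed to identify the shift and to satisfy bounds on leverage and total variation.

The outcome depends on one number $\omega_N$, the total squared change of an orthonormal basis of constraints under shifts of size up to $N^{-1/2}$. Under two further regularity conditions, the chi-square limit holds **if and only if** $\omega_N\to0$. Every constraint space on the window has $\omega_N\ge ck^3/N$, so in this setting no choice of constraints can improve on $k=o(N^{1/3})$. Piecewise linear constraints attain this bound, and with them the envelope MLE attains the semiparametric information in the window. Rougher constraints produce every exact threshold exponent between $1/4$ and $1/3$.

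AMS Subject Classification: Primary 62G10; secondary 62G20, 62N03.

Key Words and Phrases: Two-sample Problem, Many Constraints, Right Censoring, Degenerate U-statistic, Chi-square Distribution.

## 1. Introduction

In the two-sample shift model with a continuous distribution, the nonparametric MLE is not well defined. Zhou (2001) proposed to give the two samples separate distributions, link them by $k$ constraints, and increase $k$ with the sample size. For fixed smooth constraints he derived a $\chi^2_1$ limit for the likelihood ratio and a normal limit for the estimator. He also remarked that the information approaches the semiparametric bound as constraints are added. That work leaves open how fast constraints may be added, and how the answer depends on the constraint functions.

Empirical likelihood (Owen 1988) with a fixed number of over-determining constraints was developed by Qin and Lawless (1994), and for hazard-type constraints by Hu and Zhou. Donald, Imbens and Newey (2003) give sufficient conditions for efficiency with a growing number of smooth constraints. Peng and Schick (2018) treat discontinuous and estimated constraint functions. Hjort, McKeague and Van Keilegom (2009) and Shen and Xu (2026) study the likelihood ratio at a fixed parameter value in growing dimension, the latter up to dimension $o\{(N/\log N)^{2/3}\}$. Such results do not decide the present question, because the envelope test needs the *difference* between that ratio and its minimum over the shift. For censored two-sample data, Hsieh (1996) obtained an efficient estimator by a different method, generalized least squares on quantiles.

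We find a criterion for the envelope test that is necessary as well as sufficient, under the conditions of Section 3. The obstruction is a degenerate U-statistic in the profile likelihood. A related term appears in the many-weak-moment theory of Newey and Windmeijer (2009). Here it need not be differentiable in the parameter, and a Fourier argument bounds its size from below for all constraint spaces at once.

## 2. The Location Problem and the Envelope Likelihood

The first sample has $n_1$ lifetimes with continuous distribution $F(t)$, and the second has $n_2$ lifetimes with distribution $F(t-\theta_0)$. The samples are independent. Each is subject to independent right censoring, with its own censoring law. Put $N=n_1+n_2$ and $\pi_s=n_s/N$.

Index the pooled data by $i=1,\dots,N$. Observation $i$ has time $\xi_i$, failure indicator $\delta_i$ and sample label $s(i)$. Let $R_i$ be the number at risk at $\xi_i$ in its own sample. With hazards $v_i$ at the uncensored observations, the log likelihood is
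$$\sum_{i:\,\delta_i=1}\{\log v_i+(R_i-1)\log(1-v_i)\}.\tag{1}$$

Let $\mathcal G_N$ be a nonrandom linear space of functions of dimension $k=k_N$, with basis $g=(g_1,\dots,g_k)^T$. Zhou's constraints are
$$\sum_{s(i)=1}\delta_i\,g(\xi_i)\log(1-v_i)=\sum_{s(i)=2}\delta_i\,g(\xi_i-\theta)\log(1-v_i).\tag{2}$$
Let $Q(\theta)\in[0,\infty]$ be twice the loss in the maximum of (1) caused by imposing (2). Let $\Theta$ be a compact interval with $\theta_0$ in its interior. The test statistic is
$$T=Q(\theta_0)-\inf_{\Theta}Q .$$
The **envelope MLE** is any measurable $\hat\theta\in\Theta$ with $Q(\hat\theta)\le\inf_\Theta Q+1/N$.

After shifting the second sample and $\Theta$, we take $\theta_0=0$. Let $\alpha$ be the hazard rate of $F$, and let $y_s(t)=P(\xi_i\ge t)$ for $s(i)=s$. Put
$$\gamma_s=\frac{\alpha}{\pi_sy_s},\qquad\gamma=\gamma_1+\gamma_2 .$$

## 3. Generality of the Constraints

### 3.1 Standing conditions

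Fix a compact interval $J$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $N$. In this subsection $g$ is orthonormal in $L^2(dt)$. We assume the following throughout.

**(C1)** $\pi_1$ converges to a limit in $(0,1)$. On $J+\Theta$, the functions $\alpha,y_1,y_2$ are bounded away from zero, and $\alpha,y_2$ are Lipschitz.

**(C2)** $g$ is left continuous and vanishes outside $J$. It satisfies $\sup_t|g(t)|^2\le Ck$ and has total variation at most $N^C$. For some $\epsilon>0$, $k\le N^{1/2-\epsilon}$.

**(C3)** The vector $d(\theta)=\int g(t)\{\alpha(t+\theta)-\alpha(t)\}\,dt$ satisfies $|d(\theta)|\ge c|\theta|$ on $\Theta$.

Condition (C3) says that the constraints identify the shift. Define the **shift modulus** of the space by
$$\omega(\theta)=\sum_{j=1}^k\int\{g_j(t-\theta)-g_j(t)\}^2dt,\qquad\omega_N=\sup_{|\theta|\le N^{-1/2}}\omega(\theta).\tag{3}$$
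It does not depend on the orthonormal basis chosen. By the triangle inequality, $\sqrt\omega$ is subadditive.

Let $\psi_N$ be the projection of $\alpha'/\gamma$ on $\mathcal G_N$ in $L^2(J,\gamma\,dt)$. The information captured by the constraints is $\mathcal I_N=\int\psi_N^2\gamma\,dt$.

### 3.2 Two regularity conditions

The following conditions are used only where they are named.

**(R)** For some $\beta>0$, $\omega(\theta)\le C\omega_N(\sqrt N|\theta|)^\beta$ whenever $|\theta|\le N^{-1/2}$.

**(S)** $\sup_{|\theta|\le N^{-1/2}}\int\{\psi_N(t-\theta)-\psi_N(t)\}^2dt\to0$.

Condition (R) holds when $\omega$ is comparable to a power of $|\theta|$ on this range. Condition (S) concerns a single function. It holds whenever $\psi_N$ converges in $L^2$, and hence whenever the spaces are nested or become dense in $L^2(J)$.

## 4. Large Sample Results for the Envelope Test and MLE

Unless stated otherwise, we now choose the basis so that $\int gg^T\gamma\,dt=\mathrm{Id}$. Since $\gamma\asymp1$ on $J$, this changes $|g|$, $|d|$ and the sum in (3) only by bounded factors.

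Put $a=\int g\alpha'dt$, so that $\psi_N=a^Tg$ and $\mathcal I_N=|a|^2$. We have $d'(\theta)=\int g(t)\alpha'(t+\theta)dt$. Bessel's inequality, continuity of translation in $L^2$, and (C3) give
$$|d'(\theta)|\lesssim1,\qquad\lim_{\theta\to0}\sup_N|d'(\theta)-a|=0,\qquad\mathcal I_N\asymp1.\tag{4}$$

Let $g_i^\theta(t)=-g(t)$ if $s(i)=1$, and $g^\theta_i(t)=g(t-\theta)$ if $s(i)=2$. Let $M_i$ be the counting process martingale of observation $i$. Define
$$e_i=\delta_ig_i^\theta(\xi_i),\qquad w_i(\theta)=\int\frac{g_i^\theta\,dM_i}{\pi_{s(i)}y_{s(i)}},\qquad m(\theta)=\sqrt N\,d(\theta),$$
$$S(\theta)=\frac1{\sqrt N}\sum_iw_i(\theta),\qquad U(\theta)=\frac1N\sum_{i\ne j}w_i(\theta)^Tw_j(\theta).$$
The $w_i$ are independent and centered, with $|w_i|\lesssim\sqrt k$ and covariance matrices $\asymp\mathrm{Id}$. By (C1),
$$V(\theta):=\operatorname{Cov}S(\theta)=\int g(t)g(t)^T\{\gamma_1(t)+\gamma_2(t+\theta)\}dt,\qquad\|V(\theta)-\mathrm{Id}\|\lesssim|\theta|.\tag{5}$$
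Lindeberg's theorem gives $Z_N:=a^TS(0)/|a|\xrightarrow{\mathcal D}N(0,1)$.

The first lemma is the dual form of Zhou's Lagrange multiplier calculation. Write $\zeta(R)=\log\{R/(R-1)\}$.

**Lemma 1** *Suppose $R_i\ge2$ whenever $e_i\ne0$. For $\lambda$ such that $R_i+\sqrt N\lambda^Te_i>1$ at all these $i$, put*
$$L_\theta(\lambda)=2\sum_{i:\,e_i\neq0}\int_0^{\sqrt N\lambda^Te_i}\zeta(R_i+x)\,dx .$$
*Then $L_\theta$ is concave and $Q(\theta)\ge L_\theta(\lambda)$, with equality at any stationary point.*

PROOF: With $z=-\log(1-v)$, a term of (1) is the concave function $\ell(z)=\log(1-e^{-z})-(R-1)z$. The equation $\ell'(z)=x$ has solution $z=\zeta(R+x)$. Therefore
$$\min_z\{\max\ell-\ell(z)+xz\}=\int_0^x\zeta(R+x')dx'.$$
Constraint (2) reads $\sum e_iz_i=0$, so the inequality is weak duality. At a stationary point the minimizing $z_i$ satisfy the constraint, which gives equality. Concavity holds because $\zeta$ is decreasing. ◇

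**Lemma 2** *Let $\eta_N=N^{\epsilon/10}\sqrt{k/N}$. With probability tending to one, $Q(\theta)>Q(0)+1$ for all $\theta\in\Theta$ with $|\theta|>\eta_N$, and for all $|\theta|\le\eta_N$*
$$\big|Q(\theta)-k-U(\theta)-2m(\theta)^TS(\theta)-|m(\theta)|^2\big|\le N^{-\epsilon/2}(1+N\theta^2).\tag{6}$$

**Lemma 3** *(i) Uniformly in $\theta,\theta'\in\Theta$ and $p\ge2$, we have $\operatorname{Var}\{U(\theta)-U(\theta')\}\asymp\omega(\theta-\theta')$ and*
$$\|U(\theta)-U(\theta')\|_p+\big\|\,|S(\theta)-S(\theta')|\,\big\|_p\lesssim p\sqrt{\omega(\theta-\theta')}+p^2\sqrt{k/N}.$$
*(ii) Suppose that $\omega_N\log^2N\to0$, or that $\omega_N\to0$ and (R) holds. Then the oscillations of $U$ and $S$ over a subinterval of $\Theta$ of length at most $N^{-1/2}$ tend to zero in $L^2(P)$, uniformly in the subinterval.*

**Lemma 4** *Suppose that (S) holds and $\omega_N$ is bounded. Let $\theta_1,\dots,\theta_q$ be nonrandom and $O(N^{-1/2})$, with $q$ fixed. In any joint weak limit, $Z_N$ is independent of the vector $\{U(0)-U(\theta_l)\}_{l\le q}$.*

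Lemmas 2–4 are proved in the appendix.

**Theorem 1** *Assume (C1)–(C3).*

*(i) If $\omega_N\log^2N\to0$, or if $\omega_N\to0$ and (R) holds, then $T\xrightarrow{\mathcal D}\chi^2_1$.*

*(ii) If $\omega_N$ is unbounded, then $T$ is not bounded in probability.*

*(iii) If (S) holds and $T\xrightarrow{\mathcal D}\chi_1^2$, then $\omega_N\to0$.*

*In particular, under (R) and (S), $T\xrightarrow{\mathcal D}\chi^2_1$ if and only if $\omega_N\to0$.*

PROOF: (i) For an integer $M\ge1$, let $\Theta_M=\{\theta\in\Theta:\sqrt N|\theta|\le M\}$. Cover it by at most $2M$ intervals $A_l$ of length at most $N^{-1/2}$, and pick $\theta_l\in A_l$. By Lemma 3(ii), uniformly in $M$,
$$E\sup_{\Theta_M}\{|U(\theta)-U(0)|+|S(\theta)-S(0)|\}=o(1)\,M.\tag{7}$$
For $\theta\in A_l$,
$$|m(\theta)^TS(\theta)|\le CM\operatorname{osc}_{A_l}S+\sqrt N\int_{\Theta_M}|d'(x)^TS(\theta_l)|\,dx .$$
The right side has $L^2$ norm $O(M)$, by (4) and (5). Taking the maximum over $l$ gives
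$$E\sup_{\Theta_M}|m^TS|\lesssim M^{3/2}.$$

On the shell $M/2<\sqrt N|\theta|\le M$, (C3) gives $|m(\theta)|^2\gtrsim M^2$. Work on the event of Lemma 2. For large $M$, Markov's inequality bounds by $CM^{-1/2}$ the probability that $Q(\theta)\le Q(0)+1$ somewhere on this shell. Summing over dyadic $M$ shows that $\hat\theta=O_p(N^{-1/2})$.

Now fix $M$. We have
$$m(\theta)^TS(\theta)-\sqrt N\theta\,a^TS(0)=m(\theta)^T\{S(\theta)-S(0)\}+\sqrt N\int_0^\theta\{d'(x)-a\}^TS(0)\,dx .$$
This is $o_p(1)$ uniformly on $\Theta_M$, by (4) and (7). Hence (6) gives, uniformly on $\Theta_M$,
$$Q(\theta)-Q(0)=\big(\sqrt{N\mathcal I_N}\,\theta+Z_N\big)^2-Z_N^2+o_p(1).\tag{8}$$
Both $\hat\theta$ and the minimizer of the parabola are $O_p(N^{-1/2})$. Thus $T=Z_N^2+o_p(1)$.

(ii) Pass to a subsequence and choose $|\theta^*|\le N^{-1/2}$ with $\omega(\theta^*)\to\infty$. Let $X=U(0)-U(\theta^*)$. Then $EX=0$, and Lemma 3(i) gives $\|X\|_4\lesssim\|X\|_2\asymp\sqrt{\omega(\theta^*)}$. By Hölder's inequality,
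$$EX_+=\tfrac12E|X|\ge\frac{\|X\|_2^3}{2\|X\|_4^2}\gtrsim\sqrt{\omega(\theta^*)}.\tag{9}$$
The Paley–Zygmund inequality now gives $P\{X\ge c\sqrt{\omega(\theta^*)}\}\ge c$. By (6), $T\ge Q(0)-Q(\theta^*)=X+O_p(1)$, which proves (ii).

(iii) By (ii), $\omega_N$ is bounded. Suppose it does not tend to zero. Along a subsequence, $\mathcal I_N$ converges and there are $|\theta^*|\le N^{-1/2}$ with $\omega(\theta^*)\ge c$. For an integer $M$, subadditivity gives $\omega(\theta^*/M)\ge c/M^2$.

Fix real numbers $x_1,\dots,x_q$, and set
$$\theta_l=-x_l/\sqrt{N\mathcal I_N},\qquad\theta_l'=\theta_l+\theta^*/M .$$
At each of these points $\theta$, condition (S) gives $a^TS(\theta)=a^TS(0)+o_p(1)$. Then (4) and (6) yield
$$Q(0)-Q(\theta)=Z_N^2-\big(Z_N+\sqrt{N\mathcal I_N}\,\theta\big)^2+U(0)-U(\theta)+o_p(1).$$

Pass to a further subsequence along which $-\sqrt{N\mathcal I_N}\,\theta_l'\to x_l'$ and
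$$\big(Z_N,\ U(0)-U(\theta_l),\ U(0)-U(\theta_l')\big)_{l\le q}\xrightarrow{\mathcal D}(Z,G_l,G_l')_{l\le q}.$$
Here $|x_l'-x_l|\le C/M$. The fourth moments are bounded, so $G_l$ and $G'_l$ are centered. They are jointly independent of $Z$ by Lemma 4. As in (9),
$$E\max(G_l,G_l')=\tfrac12E|G_l-G_l'|\ge c/M,$$
with $c$ independent of $M$ and of the $x_l$.

Since $T\ge Q(0)-Q(\theta)$ at all $2q$ points, the limit law $\chi_1^2$ stochastically dominates
$$T^*=\max_l\max\{Z^2-(Z-x_l)^2+G_l,\ Z^2-(Z-x_l')^2+G_l'\}.$$
Condition on $Z$ and keep only the index $l$ for which $x_l$ is nearest to $Z$. This gives
$$ET^*\ge1-2E\min_l(Z-x_l)^2-2C^2/M^2+c/M .$$
Choose $M$ large, and then choose the $x_l$ to form a sufficiently wide and fine grid. Then $ET^*>1$, which contradicts the domination. ◇

**Theorem 2** *Under (C1)–(C3) and either hypothesis of Theorem 1(i),*
$$\sqrt{N\mathcal I_N}\,(\hat\theta-\theta_0)=-Z_N+o_p(1)\xrightarrow{\mathcal D}N(0,1).$$
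*For fixed $x$, the statistic for testing the value $\theta_0+x/\sqrt{N\mathcal I_N}$ converges to a noncentral $\chi^2_1$ with noncentrality $x^2$. If the projections on $\mathcal G_N$ converge strongly to the identity of $L^2(J)$, then*
$$\mathcal I_N\to\mathcal I_J=\int_J\Big(\frac{\alpha'}{\alpha}\Big)^2\frac{\pi_1y_1\,\pi_2y_2}{\pi_1y_1+\pi_2y_2}\,\alpha\,dt,\tag{10}$$
*where the $\pi_s$ take their limiting values.*

PROOF: The first two statements follow from (8) and $\hat\theta=O_p(N^{-1/2})$. For the last, $\gamma$ converges uniformly on $J$, so $\psi_N-\alpha'/\gamma\to0$ in $L^2(J)$. The limit of $\int_J(\alpha')^2/\gamma\,dt$ is the integral in (10). ◇

**Theorem 3** *Every space $\mathcal G_N\subset L^2(J)$ of dimension $k\le\sqrt N$ satisfies $\omega_N\ge ck^3/N$, where $c>0$ depends only on the length of $J$. Consequently, under (C1)–(C3):*

*(i) $T$ is not bounded in probability if $k^3/N$ is unbounded;*

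*(ii) if (S) holds, $T\xrightarrow{\mathcal D}\chi^2_1$ is possible only when $k=o(N^{1/3})$.*

PROOF: We adapt the Fourier argument used by Li and Yau (1983) for sums of eigenvalues. Take a basis orthonormal in $L^2(dt)$, and put
$$\varrho(\nu)=\frac1{2\pi}\sum_j\Big|\int g_j(t)e^{-i\nu t}dt\Big|^2 .$$
Plancherel's theorem gives $\int\varrho=k$ and
$$\omega(\theta)=2\int(1-\cos\theta\nu)\varrho(\nu)\,d\nu .$$
Bessel's inequality gives $\varrho\le|J|/(2\pi)$. So at least half the mass of $\varrho$ lies on $|\nu|\ge\pi k/(2|J|)$. Average $\omega(\theta)$ over $0\le\theta\le N^{-1/2}$, and use $1-(\sin x)/x\gtrsim\min(1,x^2)$. This gives $\omega_N\gtrsim k\min(1,k^2/N)=k^3/N$. Statements (i) and (ii) follow from Theorem 1. ◇

**Remark 1:** For a fixed space of functions of bounded variation, $\omega(\theta)\lesssim|\theta|$. Under (C1)–(C3), Theorems 1 and 2 therefore recover Zhou's two theorems without smoothness of $g$, and for the global maximizer over $\Theta$.

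**Remark 2:** The quantity $\mathcal I_J$ is the contribution of the window $J$ to the semiparametric information for the shift (Ritov and Wellner 1988). Information outside $J$ is not used.

**Remark 3:** Without (R), a factor $\log^2N$ separates our sufficient condition from our necessary one. We make no claim when $k$ exceeds the range allowed by (C2).

## 5. An Example

One family of constraints attains the bound of Theorem 3 and also shows the cost of roughness. For $0<b\le1$, let
$$\phi_b(x)=\begin{cases}x^b,&0<x\le1,\\1-(x-1)^b,&1<x\le2,\\0,&\text{otherwise,}\end{cases}$$
and let $\phi_0=1_{(0,1]}$. Divide $J$ into $k+1$ cells of length $h$, with endpoints $t_0<\dots<t_{k+1}$. Let $\mathcal G_N$ be spanned by $\phi_b\{(t-t_{j-1})/h\}$, $j=1,\dots,k$.

For $b=0$, the constraints equate the conditional survival probabilities of the two samples across the first $k$ cells. For $b=1$, the constraint functions are linear splines.

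**Corollary** *Assume (C1). Suppose that $\alpha$ is not constant on $J$, and that $\alpha(\cdot+\theta)\not\equiv\alpha$ on $J$ for each nonzero $\theta\in\Theta$. Let $k\to\infty$ with $k\le N^{1/2-\epsilon}$. Then $T\xrightarrow{\mathcal D}\chi^2_1$ if and only if*
$$\begin{cases}k=o\big(N^{(2b+1)/(4b+4)}\big),&0\le b<1/2,\\k=o\big((N/\log N)^{1/3}\big),&b=1/2,\\k=o(N^{1/3}),&1/2<b\le1.\end{cases}$$
*When this holds, $\sqrt N(\hat\theta-\theta_0)\xrightarrow{\mathcal D}N(0,1/\mathcal I_J)$.*

PROOF: For $b>0$, the functions $x^b$ and $1-x^b$ are linearly independent on $(0,1]$. Integrating cell by cell shows that the Gram matrix of the spanning functions has eigenvalues $\asymp h$. For $b=0$ this is immediate. Condition (C2) follows.

The spanning functions are nonnegative, have supports of length at most $2h$, and sum to one on $(t_1,t_k]$. Hence the projections converge strongly to the identity, which gives (S) and (10). The functions $\{\alpha(\cdot+\theta)-\alpha\}/\theta$, together with $\alpha'$, form a compact subset of $L^2(J)$ that omits zero. Strong convergence is uniform on this set, so (C3) holds for large $N$.

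The Gram bound also gives
$$\omega(\theta)\asymp k\int\{\phi_b(t-\theta/h)-\phi_b(t)\}^2dt .$$
For $0<b\le1$ and $x=|\theta|/h\le1/2$, splitting the integral at distance $x$ from the points $0,1,2$ shows that it is of order
$$x^{2b+1}+x^2\int_x^1t^{2b-2}dt .$$
For $b=0$ it equals $2x$. In the three ranges of $b$, its order is therefore $x^{2b+1}$, $x^2\log(1/x)$ and $x^2$. So (R) holds with $\beta=1$, and $\omega_N$ has order
$$k^{2b+2}N^{-(2b+1)/2},\qquad k^3N^{-1}\log N,\qquad k^3/N,$$
respectively. Apply Theorems 1 and 2. ◇

## Appendix

Write $\operatorname{av}$ for $N^{-1}\sum_i$, and put $r=k/\sqrt N\le N^{-\epsilon}$. The notation $X\prec x_N$ means that, for all $c,D>0$, we have $P(|X|>N^cx_N)\le N^{-D}$ for large $N$, uniformly in all indices. Such bounds hold simultaneously for polynomially many variables. Suppose $X$ is bounded by a power of $N$ and $x_N$ is at least a negative power of $N$. Then $X\prec x_N$ is equivalent to $\|X\|_p\le N^cx_N$ for all fixed $p,c$ and large $N$.

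We use the following inequalities. The $O_i$ are independent, and $p\ge2$.

**(A)** A sum of independent centered symmetric matrices $A_i$, of dimension at most $N$, with $\|A_i\|\le B$ and $\|\sum EA_i^2\|\le\sigma^2$, has norm $\prec\sigma+B$ (Tropp 2012). The same bound holds for a counting process martingale with jumps at most $B$ and predictable variation at most $\sigma^2$ (van de Geer 1995).

**(B)** Let $H^{(l)}$ be $H(O_1,\dots,O_N)$ with $O_l$ replaced by an independent copy. Then
$$\|H-EH\|_p\le C_p\Big\|\Big\{\sum_l(H-H^{(l)})^2\Big\}^{1/2}\Big\|_p$$
(Boucheron, Bousquet, Lugosi and Massart 2005).

**(C)** Independent centered vectors with $|X_i|\le B$ satisfy
$$\Big\|\,\Big|\sum X_i\Big|\,\Big\|_p\lesssim\Big(p\sum E|X_i|^2\Big)^{1/2}+pB$$
(Pinelis 1994).

**(D)** Let $h_{ij}$ be symmetric completely degenerate kernels with $|h_{ij}|\le A$ and $\max_j\sup_x\sum_{i\ne j}Eh_{ij}(O_i,x)^2\le B^2$. Then
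$$\Big\|\sum_{i\ne j}h_{ij}(O_i,O_j)\Big\|_p\lesssim p\Big(\sum Eh_{ij}^2\Big)^{1/2}+p^{3/2}B+p^2A$$
(Giné, Latała and Zinn 2000, together with decoupling).

### Proof of Lemma 2

In Steps 1–3, $\theta\in\Theta$ is nonrandom and is suppressed from the notation.

*Step 1: first bounds.* Put
$$u_i=\frac{e_i}{\pi_{s(i)}y_{s(i)}(\xi_i)},\qquad\hat V=\operatorname{av}u_iu_i^T,\qquad b_i=u_i^TS .$$
Then $|u_i|\lesssim\sqrt k$ and $Eu_iu_i^T=Ew_iw_i^T$, so $E\hat V=V$. Write $b_i=b_i^\circ+O(r)$, where $b_i^\circ$ omits the term $w_i$ from $S$. Apply (A), coordinatewise for $S$ and conditionally on $u_i$ for $b_i^\circ$. This gives
$$\|\hat V-V\|\prec\sqrt{k/N},\qquad|S|\prec\sqrt k,\qquad b_i\prec\sqrt k,\qquad\operatorname{av}|w_i|^2-\operatorname{tr}V\prec r.\tag{11}$$

Let $R_s(t)$ be the number at risk in sample $s$, and let $\bar R_s=n_sy_s$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_t|R_s-\bar R_s|\le\sqrt N\log N$ outside an event of probability smaller than any power of $1/N$. We work off that event.

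Set $\hat S=\sqrt N\sum e_i\zeta(R_i)$, and note that $\zeta(R)=1/R+O(R^{-2})$. Apart from a term of norm $O(\sqrt{k/N})$, the difference $\hat S-m-S$ equals
$$\sqrt N\sum_i\int g_i^\theta\,\big(1/R_{s(i)}-1/\bar R_{s(i)}\big)\,dM_i .$$
Insert the predictable indicator of $|R_s(t)-\bar R_s(t)|\le\sqrt N\log N$ in the integrand. Each coordinate is then a martingale with predictable variation $O(N^{-1}\log^2N)$ and jumps $O(N^{-1}\sqrt k\log N)$. By (A),
$$|\hat S-m-S|\prec\sqrt{k/N}.\tag{12}$$

*Step 2: two cancellations.* We claim that
$$H_1:=S^T(\hat V-V)S\prec r,\qquad H_2:=N^{-1/2}\operatorname{av}b_i^3\prec r.\tag{13}$$
Direct use of (11) would give only $k^{3/2}/\sqrt N$, which is too large at the threshold.

Expand $H_1$ as a triple sum of centered factors. Only the terms with three equal indices have nonzero mean, so $EH_1=O(r^2)$. Given $u_i$, the variable $b_i^\circ$ has mean zero, variance $O(k)$ and third moment $O(kr)$. Hence $Eb_i^3=O(kr)$ and $EH_2=O(r^2)$.

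To apply (B), replace observation $l$ in two stages. First change $S$ by $D_l=N^{-1/2}(w_l'-w_l)$, and then change $u_l$ to $u_l'$. We have $|D_l|^2\lesssim k/N$, and $\|\sum_lD_lD_l^T\|\prec1$ by (A).

In the first stage, $H_1$ changes by
$$2D_l^T(\hat V-V)S+D_l^T(\hat V-V)D_l .$$
The sum over $l$ of the squared changes is $\prec|(\hat V-V)S|^2+k^2/N\prec r^2$.

In the same stage, $H_2$ changes by $3N^{-1/2}D_l^T\operatorname{av}(u_ib_i^2)$ plus a remainder $\prec(k/N)^{3/2}$. For any scalars $x_i$,
$$|\operatorname{av}u_ix_i|^2\le\|\hat V\|\operatorname{av}x_i^2.\tag{14}$$
So the sum of squared changes is $\prec N^{-1}\operatorname{av}b_i^4+k^3/N^2\prec r^2$.

In the second stage, both $u_l^T(S+D_l)$ and $u_l'^T(S+D_l)$ are $\prec\sqrt k$. The changes in $H_1$ and $H_2$ are therefore $\prec k/N$ and $\prec(k/N)^{3/2}$. Their sums of squares are again $\prec r^2$. Inequality (B) now proves (13).

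*Step 3: the dual problem.* Put $\iota=\epsilon/10$, $\rho=N^{2\iota}\sqrt k$ and $\tau=N^{-1/2}\log N$. On the ball $|\lambda|\le\rho$, the numbers $x_i=\lambda^Tu_i$ are uniformly $o(\sqrt N)$. For $e_i\ne0$,
$$R_i+\sqrt N\lambda^Te_i=\bar R_{s(i)}(\xi_i)\{1+x_i/\sqrt N+O(\tau)\}.$$
Since $\zeta'(R)=-1/\{R(R-1)\}$, Taylor's formula gives
$$L(\lambda)=2\lambda^T\hat S-\lambda^T\hat V\lambda+\tfrac23N^{-1/2}\operatorname{av}x_i^3+O\{\operatorname{av}(x_i^4/N+\tau x_i^2)\},$$
$$\tfrac12\nabla L(\lambda)=\hat S-\hat V\lambda+\operatorname{av}\{u_i\,O(x_i^2/\sqrt N+\tau|x_i|)\}.$$
As a quadratic form, $\nabla^2L=-2\{1+o(1)\}\hat V$ on the ball.

Suppose first that $|\theta|\le\eta_N$. Put $\mu=\sqrt N|\theta|\le N^\iota\sqrt k$ and $\lambda_0=m+S$. Then $|\lambda_0|\prec N^\iota\sqrt k$ and $\hat V=\mathrm{Id}+o(1)$. On the boundary of the ball, $L\le-\rho^2/2<0=L(0)$. So $L$ has an interior maximum, which equals $Q$ by Lemma 1. Strong concavity gives
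$$0\le Q-L(\lambda_0)\lesssim|\nabla L(\lambda_0)|^2 .$$

At $\lambda_0$ we have $x_i=b_i+c_i$, where $c_i=u_i^Tm$ satisfies $\max|c_i|\lesssim\sqrt k\mu$ and $\operatorname{av}c_i^2\prec\mu^2$. From (5) and (11)–(13),
$$\begin{aligned}
\lambda_0^T(\hat S-\lambda_0)&\prec N^\iota r,\\
\lambda_0^T(\hat V-\mathrm{Id})\lambda_0&\prec r+N^{2\iota}r\mu,\\
N^{-1/2}\operatorname{av}x_i^3&\prec r+r\mu+N^\iota r\mu^2,\\
\operatorname{av}(x_i^4/N+\tau x_i^2)&\prec N^{2\iota}r(1+\mu^2),\\
|\hat S-\hat V\lambda_0|&\prec N^{2\iota}r .
\end{aligned}$$
The last two lines and (14) give $|\nabla L(\lambda_0)|^2\prec N^{2\iota}r(1+\mu^2)$. Consequently
$$Q-|m+S|^2\prec N^{2\iota}r(1+\mu^2).\tag{15}$$
Also $|S|^2=U+\operatorname{av}|w_i|^2$, and $\operatorname{av}|w_i|^2-k\prec r(1+\mu)$ by (5) and (11). Since $N^{2\iota}r\le N^{-0.8\epsilon}$, this proves (6) at the given $\theta$.

Suppose next that $|\theta|>\eta_N$. Then $|m|\gtrsim N^\iota\sqrt k$ by (C3). Take $\lambda=\sqrt k\,m/|m|$. By (11) and (12),
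$$Q\ge L(\lambda)\ge2\sqrt k\,(|m|-|\hat S-m|)-Ck\gtrsim N^\iota k .$$
On the other hand, $Q(0)\prec k$ by (15).

*Step 4: uniformity.* Partition $\Theta$ into intervals of length at most $N^{-A}$, with $\pm\eta_N$ among the endpoints. Here $A$ is a large constant. The preceding bounds hold simultaneously at one chosen point of each interval.

Over one interval, the oscillations of the $e_i$ are independent and are $O(\sqrt k)$. The failure density is bounded on $J+\Theta$, and $g$ has variation $O(N^C)$. So the expected oscillations sum to $O(N^{1+C-A})\le1$, and (A) gives $\sum_i\operatorname{osc}e_i\prec\sqrt k$. The compensator of $w_i$ has oscillation $O(N^{C-A})$, so also $\sum_i\operatorname{osc}w_i\prec\sqrt k$. Hence, over each interval,
$$\operatorname{osc}S\prec\sqrt{k/N},\qquad\operatorname{osc}U\prec r,\qquad\sup_{|\lambda|\le\rho}\operatorname{osc}L_\theta(\lambda)\prec N^{2\iota}r.\tag{16}$$
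The last bound uses $\zeta(R_i+x)=O(1/N)$. The oscillation of $m$ is $O(N^{1/2-A})$.

For $|\theta|\le\eta_N$, the function $L_\theta$ therefore stays negative on the boundary of the ball. Its maximum is still $Q(\theta)$, and differs from the value at the chosen point by $\prec N^{2\iota}r$. For $|\theta|>\eta_N$, the lower bound persists with the same $\lambda$. Both assertions thus extend to every $\theta$. ◇

### Proof of Lemma 3

(i) In the first sample, $w_i$ does not depend on $\theta$. In the second, the martingale isometry and (C1) give
$$E|w_i(\theta)-w_i(\theta')|^2\asymp\omega(\theta-\theta').$$
Inequality (C) gives the bound for $S$.

The increment of $U$ has the degenerate kernels
$$h_{ij}=N^{-1}\{w_i(\theta)^Tw_j(\theta)-w_i(\theta')^Tw_j(\theta')\}.$$
The covariance matrices are bounded, so $Eh_{ij}^2\lesssim N^{-2}\omega(\theta-\theta')$. We may take $A$ and $B^2$ of order $k/N$ in (D), which gives the moment bound.

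Kernels for different unordered pairs are orthogonal. If $s(i)=1$ and $s(j)=2$, then $\operatorname{Cov}w_i\gtrsim\mathrm{Id}$ gives $Eh_{ij}^2\gtrsim N^{-2}\omega(\theta-\theta')$. There are $\asymp N^2$ such pairs, which proves the lower bound on the variance.

(ii) Bisect the interval repeatedly until the mesh is below $N^{-A}$. This takes $O(\log N)$ levels. By (16), the oscillation within the final intervals is $o(1)$ in $L^2(P)$.

Apply (i) with $p\asymp\log N$ to all pairs of final points. The resulting bound is $O(\sqrt{\omega_N}\log N)+o(1)$, which settles the first case.

Under (R), use $p=l+2$ for the $2^l$ increments at level $l$. Their maximum has $L^2$ norm at most
$$C\{(l+2)2^{-l\beta/2}\sqrt{\omega_N}+(l+2)^2\sqrt{k/N}\}.$$
The sum over the levels is $O(\sqrt{\omega_N})+o(1)$. ◇

### Proof of Lemma 4

We use Lindeberg replacement for multilinear forms, as in Rotar (1979). Replace the vectors
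$$W_i=\{w_i(0),w_i(\theta_1),\dots,w_i(\theta_q)\}$$
one at a time by independent centered Gaussian vectors with the same covariances.

The vector consisting of $Z_N$ and the $U(0)-U(\theta_l)$ is affine in each $W_i$. Let $Y_i$ be its part that is linear in $W_i$. By subadditivity, $\omega(\theta_l)=O(1)$. The second-moment calculation in Lemma 3 then gives $E|Y_i|^2\lesssim1/N$ at every stage of the replacement.

Conditioning on $W_i$ and applying (C) to the non-Gaussian summands gives $E|Y_i|^4\lesssim k^2/N^2$. Thus $E|Y_i|^3\lesssim kN^{-3/2}$ by Cauchy–Schwarz. The full replacement therefore changes the expectation of a test function with three bounded derivatives by $O(k/\sqrt N)=o(1)$. It suffices to treat Gaussian $W_i$.

In that case $\operatorname{av}|w_i(\theta)|^2$ has variance $O(k/N)$ and mean $k+o(1)$, for $\theta\in\{0,\theta_1,\dots,\theta_q\}$. Hence $U(\theta)=|S(\theta)|^2-k+o_p(1)$. Write
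$$S(\theta)=S^\perp(\theta)+\kappa(\theta)Z_N,\qquad\kappa(\theta)=\operatorname{Cov}\{S(\theta),Z_N\}.$$
The vectors $S^\perp(\theta)$ are jointly independent of $Z_N$.

By (S), $a^TS(\theta)/|a|-Z_N\to0$ in $L^2(P)$. Together with (5), this gives $|\kappa(\theta)-a/|a|\,|\to0$, and then $\kappa(\theta)^TS^\perp(\theta)=o_p(1)$. It follows that
$$U(0)-U(\theta_l)=|S^\perp(0)|^2-|S^\perp(\theta_l)|^2+o_p(1).$$
The leading terms are jointly independent of $Z_N$. ◇

## References

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33**, 514-560.

Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *J. Econometrics* **117**, 55-93.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13-38. Birkhäuser, Boston.

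Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079-1111.

Hsieh, F. (1996). Empirical process approach in a two-sample location-scale model with censored data. *Ann. Statist.* **24**, 2705-2719.

Hu, Y. and Zhou, M. Censored empirical likelihood with over-determined hazard-type constraints. Manuscript, University of Kentucky.

Li, P. and Yau, S.-T. (1983). On the Schrödinger equation and the eigenvalue problem. *Comm. Math. Phys.* **88**, 309-318.

Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica* **77**, 687-719.

Owen, A. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237-249.

Peng, H. and Schick, A. (2018). Maximum empirical likelihood estimation and related topics. *Electron. J. Statist.* **12**, 2962-2994.

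Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679-1706.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22**, 300-325.

Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. *Contemp. Math.* **80**, 191-219.

Rotar, V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* **9**, 511-530.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23**, 1779-1801.

Zhou, M. (2001). Empirical envelope MLE and LR tests. Technical Report, Department of Statistics, University of Kentucky.
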